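# A Lower Bound Superlinear in the Condition Number for Deterministic Methods for Symmetric Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of solving an equation $g(x)=0$ whose Jacobian is symmetric and has all its singular values in $[1,\kappa]$ at every point. If $g$ is affine, $O(\kappa\log(1/\epsilon))$ evaluations of $g$ reduce the residual by the factor $\epsilon$. We prove that this rate cannot be kept for nonlinear equations. When $\kappa$ is sufficiently large, $\epsilon\le1/\kappa$ and the dimension is high enough, every deterministic method needs more than $\kappa^{65/64}\log(1/\epsilon)$ evaluations in the worst case. The bound also holds for methods that use Jacobian-vector products, and for the number of rounds of a parallel method. The exact exponent of $\kappa$, which is known to be at most 2, remains open.

**Key words:** symmetric equations, uniform nonsingularity, condition number, oracle complexity, lower bound

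## 1 Introduction

Li and Fukushima [5] established global and superlinear convergence of a derivative-free BFGS method for equations whose Jacobian is symmetric, bounded and uniformly nonsingular. Their method approximates the square of the Jacobian, so a problem with condition number $\kappa$ is treated as one with condition number $\kappa^2$. Recently, Su, Zhang and Zhao [13], [14] showed that these assumptions, imposed on the whole space, give a rate independent of the dimension. In particular, $O(\kappa^2\log(1/\epsilon))$ evaluations reduce the residual by the factor $\epsilon$ [13].

For linear equations the squaring is avoidable, since MINRES [11] needs only $O(\kappa\log(1/\epsilon))$ evaluations. The extragradient method has the same rate for strongly convex-concave saddle point problems with a given splitting of the variables [7]. This rate is optimal for linear equations [8], [3], [12]. To our knowledge, no better lower bound was known for nonlinear symmetric equations on the whole space.

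Several related lower bounds concern other models. The exponential bound in [13] is for an oracle restricted to a ball, and the bounds in [15] are for Gauss-Newton methods on general systems. The merit function in [13] satisfies a Polyak-Łojasiewicz inequality, and minimization of such functions cannot be accelerated in general [16]. This does not restrict a method that evaluates $g$ itself.

We ask whether the squaring in [5] can be avoided entirely, as in the linear case. The answer is negative for deterministic methods. For sufficiently large $\kappa$, for $\epsilon\le1/\kappa$ and in high dimension, each of them needs more than $\kappa^{65/64}\log(1/\epsilon)$ evaluations on some equation. Thus nonlinear symmetric equations are harder than linear ones by a power of the condition number. We do not determine the exact power.

The proof uses zero-chains and the resisting oracle technique [9], [1]. The device of inserting linear chains between nonlinear links comes from [2], [6], [17]. Generating functions and invariant cones are standard in dynamical systems [4]. The new ingredient is a link that keeps the Hessian uniformly nonsingular on the whole space, although the subspaces on which we prove it positive and negative vary with the point.

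We construct the link and establish its properties in the next section. In Section 3, we assemble the hard equation and obtain the lower bound for methods that stay in the span of their residuals. In Section 4, we extend the bound to all deterministic methods.

## 2 A Link Function and Its Properties

Consider the system
$$g(x)=0,\qquad x\in R^n, \tag{2.1}$$
under the following form of the assumption in [5].

**Assumption A:** $g=\nabla f$ for some $f\in C^2(R^n)$, and
$$\|p\|\le\|\nabla g(x)p\|\le\kappa\|p\|,\qquad\forall x,p\in R^n. \tag{2.2}$$

We will use Hadamard's theorem [10, Theorem 5.3.10]: a $C^1$ map $g:R^n\to R^n$ with $\|\nabla g(x)^{-1}\|\le1/m$ for all $x$ is a homeomorphism onto $R^n$. Its inverse is then $C^1$ and $1/m$-Lipschitz. Hence (2.1) has a unique solution $x^*$, and
$$\|g(x)\|\ge m\|x-x^*\|,\qquad\forall x\in R^n. \tag{2.3}$$

The hard equation is a chain in which each link receives an amplitude $a$ and passes on an amplitude $a'$. A residual $\zeta$ in the link lowers $a^2$ by $2\zeta^2$. A residual comparable to $a$ therefore cuts the chain. Small residuals act only through the sum of their squares, whereas in a linear chain they would act to first order.

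The difficulty is that, in a gradient system, the curvature of this rule is multiplied by the force $\eta$ that the later links exert, and this force is unbounded. We let the link slip to a larger amplitude once the force exceeds a threshold. An additional variable $z$ allows us to write the resulting relation as a gradient.

Throughout the paper,
$$s=13/5,\qquad 0<\delta\le1/10,$$
and $c,C$ denote positive absolute constants that may change from line to line. Subscripts on functions denote partial derivatives. Dots denote derivatives along a straight line. For $v\ge0$, put
$$k(v)=\min\{v,2\}^s,\qquad K(v)=\int_0^vk,\qquad\Gamma(v)=\int_0^vK.$$
For $v\le2$ we have $K(v)=v^{s+1}/(s+1)$ and $\Gamma(v)=v^{s+2}/((s+1)(s+2))$. In particular, $\Gamma(2)<3/2$. The function $h=k/K^2$ is decreasing on $(0,\infty)$. For $a\in R$, put
$$\bar a=\min\{\max\{a,\delta\},2\},\qquad\mu(a)=\delta^2/\bar a^2\le1.$$

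Let $b(a)=a(1+a^8)^{-1/8}$ for $a>0$ and $b(a)=0$ for $a\le0$. Define
$$X(a,\zeta)=\frac{\max\{b(a)^2-2\zeta^2-2\delta^2,\,0\}^{(s+2)/2}}{(s+1)(s+2)}. \tag{2.4}$$
Since $(s+2)/2>2$ and $X=0$ for $a\le\sqrt2\,\delta$, the function $X$ is $C^2$. Its first and second derivatives vanish wherever $X=0$. Since $(\delta+t)^2\le2t^2+2\delta^2$, we also have
$$X(\delta+t,-t)=0,\qquad\forall t\in R. \tag{2.5}$$

**Lemma 2.1** *There is an absolute constant $C_1>0$ such that, whenever $v>0$ and $\Gamma(v)\ge X(a,\zeta)$, every direction $(\dot a,\dot\zeta)$ satisfies*
$$|\ddot X-h(v)\dot X^2|+h(v)\dot X^2\le\Big(1-\frac{\mu(a)}{50}\Big)\bar a^s\dot a^2+C_1\dot\zeta^2. \tag{2.6}$$

**Proof** Denote the left-hand side by $\mathcal R$. If $X=0$, then $\mathcal R=0$. Otherwise, let
$$v_0=(b^2-2\zeta^2-2\delta^2)^{1/2},\qquad\vartheta=v_0^2/b^2\in(0,1).$$
Then $X=\Gamma(v_0)$, $v_0<b<1$ and $h(v)\le h(v_0)$. The function $q\mapsto|\ddot X-q|+q$ is nondecreasing. Since $\dot X=K(v_0)\dot v_0$ and $\ddot X=k(v_0)\dot v_0^2+K(v_0)\ddot v_0$, we get
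$$\mathcal R\le v_0^s\Big(\dot v_0^2+\frac{|v_0\ddot v_0|}{s+1}\Big). \tag{2.7}$$

Differentiating $v_0^2$ gives
$$v_0\dot v_0=b\dot b-2\zeta\dot\zeta,\qquad v_0\ddot v_0=\dot b^2-\dot v_0^2+b\ddot b-2\dot\zeta^2.$$
As $2\zeta^2\le(1-\vartheta)b^2$, the first identity and Young's inequality yield
$$\dot v_0^2\le W:=\vartheta^{-1}\Big\{\Big(1+\frac{1-\vartheta}{115}\Big)\dot b^2+232\,\dot\zeta^2\Big\}.$$
The function $q\mapsto q+|q-\dot b^2|/(s+1)$ is increasing, and $W\ge\dot b^2$. Therefore
$$\dot v_0^2+\frac{|\dot v_0^2-\dot b^2|}{s+1}\le\frac{(s+2)W-\dot b^2}{s+1}\le\vartheta^{-1}\Big\{\Big(1+\frac{13}{45}(1-\vartheta)\Big)\dot b^2+C\dot\zeta^2\Big\}.$$
We have $v_0^s=b^s\vartheta^{13/10}$. Both $\vartheta^{3/10}(1+\frac{13}{45}(1-\vartheta))$ and $\vartheta^{13/10}$ are at most $e^{-(1-\vartheta)/90}$. So (2.7) gives
$$\mathcal R\le e^{-(1-\vartheta)/90}\Big(b^s\dot b^2+\frac{b^{s+1}|\ddot b|}{s+1}\Big)+C\dot\zeta^2. \tag{2.8}$$

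Next, $b'(a)=(1+a^8)^{-9/8}$ and $b''(a)=-9a^7(1+a^8)^{-17/8}$. Hence
$$b^s\dot b^2+\frac{b^{s+1}|\ddot b|}{s+1}=b^s(1+a^8)^{-9/4}\Big(1+\frac52a^8\Big)\dot a^2.$$
The coefficient of $\dot a^2$ is at most $5/2<2^s$. By Bernoulli's inequality it is also at most $a^s(1+a^8)^{-3/40}\le a^s$. Thus it is at most $\bar a^s$.

Finally, $b\le\bar a$ implies $1-\vartheta\ge2\mu(a)$, and $e^{-\mu/45}\le1-\mu/50$ for $\mu\in[0,1]$. Now (2.6) follows from (2.8). □

We turn to the slip. For $\Xi>0$ and $\eta\in R$, write
$$v=\Gamma^{-1}(\Xi),\qquad\ell(\Xi,\eta)=\max\{v,K^{-1}(|\eta|)\},\qquad\Sigma^0(\Xi,\eta)=\int_0^\eta\ell(\Xi,t)\,dt.$$
The function $\Sigma^0$ is odd in $\eta$ and has a locally Lipschitz gradient. Its derivatives are as follows.

| | $\Sigma^0_\Xi$ | $\Sigma^0_{\Xi\Xi}$ | $\Sigma^0_{\Xi\eta}$ | $\Sigma^0_{\eta\eta}$ |
|---|---|---|---|---|
| $\lvert\eta\rvert<K(v)$ | $\eta/K(v)$ | $-h(v)\eta/K(v)$ | $1/K(v)$ | $0$ |
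| $\lvert\eta\rvert>K(v)$ | $\operatorname{sgn}\eta$ | $0$ | $0$ | $\operatorname{sgn}\eta/k(\ell)$ |

Put
$$\beta=10^{-5}\delta^2,\qquad\alpha=\beta K(\delta)/2,\qquad\rho=\beta\delta^s.$$
Let $\Sigma$ be the convolution of $\Sigma^0$, in the variable $\eta$ alone, with a smooth even probability density supported in $[-\rho,\rho]$. For each $\Xi$, only two values of $\eta$ are missing from the table. By dominated convergence, $\Sigma$ is therefore $C^2$, and its second derivatives are the convolutions of those of $\Sigma^0$.

We will use only $\Xi\ge\Gamma(\delta)$, so that $v\ge\delta$ and $2\rho<K(v)$. Then $\Sigma=\eta v$ for $|\eta|\le\rho$. For $\eta\ge\rho$, the convolution involves only nonnegative values of the second argument. Consequently, for all $\eta\ge0$,
$$\begin{gathered}0\le\Sigma_{\eta\eta}\le\delta^{-s},\qquad0\le\Sigma_{\Xi\eta}\le1/K(v),\\ -h(v)\le\Sigma_{\Xi\Xi}\le0,\qquad0\le\Sigma_\Xi\le\min\{1,\eta/K(v)\}.\end{gathered} \tag{2.9}$$

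Fix two smooth functions $H$ and $d$ on $R$ with the following properties.

(a) $H=0$ on $(-\infty,0]$, $H'=1$ on $[1,\infty)$, and $0\le H''\le2$.

(b) $-1\le d''\le0$, $d''=-1$ on $[0,2]$, $d''=0$ outside $[-1,3]$, and $d'(3)=d(0)=0$.

Then $H(z)\ge z-1$, $0\le H'\le1$, $0\le d'\le4$ and $d\le12$. Write $\langle t\rangle=\sqrt{1+t^2}-1$. We define the generating function of the link by
$$S(a,\zeta,\eta,z)=\Sigma(\Xi,\eta)+\beta\int_0^\eta d(z+\langle t\rangle)\,dt+\alpha\beta\,\eta z, \tag{2.10}$$
where
$$\Xi=X(a,\zeta)+\Gamma(\delta)+\alpha H(z).$$
The function $S$ is $C^2$ and odd in $\eta$. In particular,
$$S_a=S_\zeta=S_z=0,\qquad S_\eta=\Gamma^{-1}(\Xi)+\beta d(z)+\alpha\beta z\qquad\text{at }\eta=0. \tag{2.11}$$

The next lemma is the main estimate. The gain in its first coefficient will exceed the loss in the last coefficient of the preceding link.

**Lemma 2.2** *Let $a'=S_\eta(a,\zeta,\eta,z)$. Along every direction $(\dot a,\dot\zeta,\dot\eta,0)$,*
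$$|\ddot S|\le\Big(1-\frac{\mu(a)}{50}\Big)\bar a^s\dot a^2+C_1\dot\zeta^2+\Big(1+\frac{\mu(a')}{100}\Big)\frac{\dot\eta^2}{(\overline{a'})^s}. \tag{2.12}$$

**Proof** The second derivative of $\Sigma(\Xi,\eta)$ along the given direction is an average, over $|t-\eta|\le\rho$, of
$$Q(t)=\Sigma^0_\Xi\ddot X+\Sigma^0_{\Xi\Xi}\dot X^2+2\Sigma^0_{\Xi\eta}\dot X\dot\eta+\Sigma^0_{\eta\eta}\dot\eta^2,$$
where the derivatives of $\Sigma^0$ are evaluated at $(\Xi,t)$. Let $\ell=\ell(\Xi,t)$, and let $\mathcal R$ be the left-hand side of (2.6) with $v=\Gamma^{-1}(\Xi)$.

If $|t|<K(v)$, then $\ell=v$ and
$$|Q(t)|\le|\ddot X-h(v)\dot X^2|+\frac{2|\dot X\dot\eta|}{K(v)}\le\mathcal R+\frac{\dot\eta^2}{k(\ell)}.$$
If $|t|>K(v)$, the same final bound holds because $|\ddot X|\le\mathcal R$. The other terms of (2.10) contribute at most $4\beta\dot\eta^2$. In view of Lemma 2.1, it remains to show that
$$\frac1{k(\ell)}+4\beta\le\Big(1+\frac{\mu(a')}{100}\Big)(\overline{a'})^{-s}. \tag{2.13}$$

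Write $\mu'=\mu(a')$. Since $\overline{a'}\le2$, we have $4\beta\le10^{-3}\mu'(\overline{a'})^{-s}$. This proves (2.13) when $\ell\ge2$.

Suppose that $\ell<2$. Then $\alpha H(z)<\Gamma(2)$, and so $\alpha z\le2$. The function $\ell(\Xi,\cdot)$ is $\delta^{-s}$-Lipschitz, which gives $\Sigma_\eta\le\ell+2\rho\delta^{-s}=\ell+2\beta$. Thus
$$a'=\Sigma_\eta+\beta d(z+\langle\eta\rangle)+\alpha\beta z\le\ell+16\beta.$$
As $\ell\ge\delta$, it follows that
$$\ell\ge\overline{a'}-16\beta\ge(1-32\cdot10^{-5}\mu')\,\overline{a'}.$$
Hence $1/k(\ell)\le(1+10^{-3}\mu')(\overline{a'})^{-s}$, and (2.13) follows. □

**Lemma 2.3** *At every point,*
$$S_{\eta\eta}S_{zz}-S_{\eta z}^2\le-\alpha^2\beta^2. \tag{2.14}$$
*Moreover,*
$$\begin{gathered}|S_{aa}|,\ |S_{a\zeta}|,\ |S_{\zeta\zeta}|\le C,\qquad|S_{\eta a}|,\ |S_{\eta\zeta}|\le C\delta^{-s/2},\qquad|S_{\eta\eta}|\le C\delta^{-s},\\|S_{za}|,\ |S_{z\zeta}|,\ |S_{z\eta}|,\ |S_{zz}|\le C\delta^2.\end{gathered} \tag{2.15}$$

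**Proof** Since $S$ is odd in $\eta$, we may assume that $\eta\ge0$. By (2.9), we have $0\le S_{\eta\eta}\le\delta^{-s}+4\beta$. Also,
$$S_{\eta z}=\alpha H'\Sigma_{\Xi\eta}+\beta d'(z+\langle\eta\rangle)+\alpha\beta\in[\alpha\beta,\,5\beta],$$
$$S_{zz}=\alpha^2H'^2\Sigma_{\Xi\Xi}+\alpha H''\Sigma_\Xi+\beta\int_0^\eta d''(z+\langle t\rangle)\,dt.$$
The first and third terms of $S_{zz}$ are nonpositive. The second term vanishes unless $z\in[0,1]$. In that case it is at most
$$\frac{2\alpha}{K(\delta)}\min\{\eta,1\}=\beta\min\{\eta,1\},$$
while the third term is at most $-\beta\min\{\eta,1\}$ by (b). Hence $S_{zz}\le0$, which proves (2.14).

Since $t-1\le\langle t\rangle\le t$ for $t\ge0$, the integral in $S_{zz}$ has absolute value at most 5. Furthermore, $\alpha\sqrt{h(v)}\le\alpha\sqrt{h(\delta)}\le\beta$. Thus $|S_{zz}|\le C\delta^2$.

Lemma 2.1 gives $\sqrt{h(v)}\,|X_a|\le C$. Therefore
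$$|S_{za}|\le\alpha h(v)|X_a|\le C\beta,\qquad|S_{\eta a}|\le\frac{|X_a|}{K(v)}\le\frac{C}{\sqrt{k(v)}}\le C\delta^{-s/2}.$$
The same argument applies with $\zeta$ in place of $a$. The remaining three bounds follow from (2.12) with $\dot\eta=0$. □

By Lemma 2.3 and Hadamard's theorem, the equations
$$S_\eta(a,\zeta,\eta,z)=a',\qquad S_z(a,\zeta,\eta,z)=\pi \tag{2.16}$$
have a unique solution $(\eta,z)$ for each $(a,\zeta,a',\pi)\in R^4$. By the implicit function theorem, this solution is a $C^1$ function of the four variables. We define the link function as the partial Legendre transform
$$\phi(a,\zeta,a',\pi)=\eta a'+z\pi-S(a,\zeta,\eta,z). \tag{2.17}$$

**Lemma 2.4** *The function $\phi$ is $C^2$, and*
$$\nabla\phi=(-S_a,\,-S_\zeta,\,\eta,\,z). \tag{2.18}$$
*Moreover, the following statements hold:*

*(i) $\nabla\phi(\delta+t,-t,\delta,0)=0$ for every $t\in R$.*

*(ii) If $|\dot a|,|\dot\zeta|,|\dot a'|\le\delta^{-s/2}$ and $|\dot\pi|\le1$, then $|\ddot\phi|\le C\delta^{-92/5}$.*

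**Proof** Differentiating (2.17) and using (2.16) gives (2.18). Its right-hand side is $C^1$.

(i) By (2.5) and (2.11), the solution of (2.16) at this point is $(\eta,z)=(0,0)$, and $S_a=S_\zeta=0$ there.

(ii) Put
$$r_1=\dot a'-S_{\eta a}\dot a-S_{\eta\zeta}\dot\zeta,\qquad r_2=\dot\pi-S_{za}\dot a-S_{z\zeta}\dot\zeta.$$
Differentiating (2.16) and (2.18), we get
$$\ddot\phi=\frac{S_{zz}r_1^2-2S_{\eta z}r_1r_2+S_{\eta\eta}r_2^2}{S_{\eta\eta}S_{zz}-S_{\eta z}^2}-\big(S_{aa}\dot a^2+2S_{a\zeta}\dot a\dot\zeta+S_{\zeta\zeta}\dot\zeta^2\big).$$
By (2.15), $|r_1|\le C\delta^{-s}$ and $|r_2|\le C$. So the numerator has absolute value at most $C\delta^{2-2s}$, and the last term at most $C\delta^{-s}$. Since $\alpha\beta\ge c\delta^{s+5}$, the inequality (2.14) yields $|\ddot\phi|\le C\delta^{-4s-8}=C\delta^{-92/5}$. □

## 3 Uniform Nonsingularity and Lower Bound

In this section, we join the links into a chain and derive the lower bound. Let
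$$\nu=\delta^{-s/2},\qquad N=\lfloor\delta^{-8/5}/4\rfloor.$$
The variable $x\in R^{4N}$ consists of $N$ stages $(u_j,w_j,\lambda_j,\pi_j)$, $j=1,\dots,N$. Put
$$u_0=0,\qquad a_j=\delta+\nu u_j,\qquad\zeta_j=\nu(w_j-u_{j-1}),$$
and define
$$F(x)=\sum_{j=1}^N\big\{\lambda_j\zeta_j+\phi(a_{j-1},\zeta_j,a_j,\pi_j)\big\}. \tag{3.1}$$
By Lemma 2.4 (i), the $j$th term involving $\phi$ has zero gradient whenever stage $j$ is zero. So the only term through which stage $j-1$ can reveal stage $j$ is $-\nu\lambda_ju_{j-1}$.

**Lemma 3.1** *There are absolute constants $m_0\in(0,1]$ and $C_2$ such that, at every point, all singular values of $\nabla^2F$ lie in $[m_0,\,C_2\delta^{-92/5}]$.*

**Proof** The upper bound follows from Lemma 2.4 (ii), since each variable occurs in at most two terms of (3.1).

For the lower bound, let $(\eta_j,z_j)$ be the solution of (2.16) for the $j$th link, and consider
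$$\tilde F(u,w,\lambda,\eta,z)=\sum_{j=1}^N\big\{\lambda_j\zeta_j+\eta_ja_j-S(a_{j-1},\zeta_j,\eta_j,z_j)\big\}.$$
By (2.16) and (2.18),
$$\nabla_{(u,w,\lambda)}F=\nabla_{(u,w,\lambda)}\tilde F,\qquad\nabla_\eta\tilde F=0,\qquad\nabla_\pi F=z,\qquad\pi=-\nabla_z\tilde F. \tag{3.2}$$
Let $\mathcal B$ be the Hessian of $\tilde F$ in $(u,w,\lambda,\eta)$. Let $E$ be the block of mixed derivatives in these variables and $z$.

Fix a direction $\dot x$. It determines $\dot\eta$ and $\dot z$, and we write $y=(\dot u,\dot w,\dot\lambda,\dot\eta)$. Differentiating (3.2) shows that $\nabla^2F(x)\dot x=(r,\dot z)$, where
$$\mathcal By+E\dot z=(r,0),\qquad\dot\pi=-E^Ty+\operatorname{diag}(S_{zz})\dot z. \tag{3.3}$$

Put $k_j=\bar a_j^s$ and $\mu_j=\mu(a_j)$. The quantities $(\dot a_j,\dot\zeta_j,\dot\lambda_j,\dot\eta_j)_{j=1}^N$ are linear coordinates for $y$, and $\dot a_0=0$. Define
$$\|y\|_*^2=\sum_{j=1}^N\Big\{\mu_j\Big(k_j\dot a_j^2+\frac{\dot\eta_j^2}{k_j}\Big)+C_1\dot\zeta_j^2+\frac{\dot\lambda_j^2}{C_1}\Big\}.$$
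We have $\mu_jk_j=\delta^2\bar a_j^{s-2}\ge\delta^s=\nu^{-2}$ and $\mu_j/k_j\ge c\delta^2$. Together with $\dot w_j=\dot u_{j-1}+\dot\zeta_j/\nu$ and (2.15), these inequalities give
$$\|(\dot u,\dot w,\dot\lambda)\|\le C\|y\|_*,\qquad\|E^Ty\|\le C\|y\|_*\qquad\text{for every }y. \tag{3.4}$$

Consider the two subspaces
$$W_\pm=\{y\mid\dot\eta_j=\pm k_j\dot a_j,\ \ \dot\lambda_j=\pm C_1\dot\zeta_j,\ \ j=1,\dots,N\}.$$
They are complementary, and orthogonal with respect to $\|\cdot\|_*$. Furthermore,
$$y^T\mathcal By=\sum_{j=1}^N\big\{2\dot\lambda_j\dot\zeta_j+2\dot\eta_j\dot a_j-\ddot S_j\big\},$$
where $\ddot S_j$ is the second derivative of $S$ at the $j$th link along $(\dot a_{j-1},\dot\zeta_j,\dot\eta_j,0)$.

At the $j$th link we have $S_\eta=a_j$. So Lemma 2.2 gives, for $y\in W_\pm$,
$$\begin{aligned}\pm y^T\mathcal By&\ge\sum_{j=1}^N\Big\{C_1\dot\zeta_j^2+\Big[2-\Big(1-\frac{\mu_j}{50}\Big)-\Big(1+\frac{\mu_j}{100}\Big)\Big]k_j\dot a_j^2\Big\}\\&\ge\frac1{200}\|y\|_*^2.\end{aligned}$$

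Now decompose the vector $y$ in (3.3) as $y_++y_-$ with $y_\pm\in W_\pm$, and put $y'=y_+-y_-$. Then $\|y'\|_*=\|y\|_*$. By the symmetry of $\mathcal B$, (3.3) and (3.4),
$$\frac{\|y\|_*^2}{200}\le y_+^T\mathcal By_+-y_-^T\mathcal By_-=y'^T\mathcal By\le C(\|r\|+\|\dot z\|)\|y\|_*.$$
Thus $\|y\|_*\le C(\|r\|+\|\dot z\|)$. By (3.3), (3.4) and (2.15), the same bound holds for $\|(\dot u,\dot w,\dot\lambda)\|$ and $\|\dot\pi\|$. Hence $\|\dot x\|\le C\|\nabla^2F(x)\dot x\|$. □

Let $e$ be the unit vector of the coordinate $\pi_1$, and put
$$z_*=1+\Gamma(1)/\alpha\le C\delta^{-s-3}.$$
The following lemma shows that a source at the first stage is still felt at the last.

**Lemma 3.2** *There is a point $x^*$ with $\nabla F(x^*)=z_*e$, $\pi_1^*=0$ and $u_N^*\ge\delta/\nu$.*

**Proof** Set $z_1=z_*$ and $z_j=0$ for $j\ge2$. Starting from $a_0=\delta$, define $a_j=S_\eta(a_{j-1},0,0,z_j)$. Let
$$u_j^*=(a_j-\delta)/\nu,\qquad w_j^*=u_{j-1}^*,\qquad\lambda_j^*=\pi_j^*=0.$$
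By (2.11), the pair $(0,z_j)$ solves (2.16) for the $j$th link. Then (2.11) and (2.18) give $\nabla F(x^*)=z_*e$.

Since $\alpha H(z_*)\ge\Gamma(1)$, we have $a_1\ge1$. By (2.11) and (2.4),
$$a_{j+1}^2\ge b(a_j)^2-2\delta^2,\qquad j\ge1.$$
Put $A_j=(\delta^{2/5}-3(j-1)\delta^2)^{1/2}$ for $1\le j\le N$. Then $\delta^{1/5}/2\le A_j\le\delta^{1/5}$. The function $b$ is nondecreasing, and
$$b(A_j)^2\ge A_j^2-A_j^{10}/4\ge A_j^2-\delta^2/4.$$
By induction, $a_j\ge A_j$ for all $j$. In particular, $a_N\ge\delta^{1/5}/2\ge2\delta$. □

We have $N\approx\nu^{16/13}$, so the chain is much longer than the coefficient $\nu$ of the terms that reveal new stages. To exploit this, we replace each such term by a linear chain. Let
$$\Lambda\ge\max\{\nu,\,C_2\delta^{-92/5}\},\qquad L=\lfloor\Lambda/\nu\rfloor,\qquad\sigma=\sqrt{\nu/\Lambda}.$$
For each $j=2,\dots,N$, introduce new variables $r_{j,1},p_{j,1},\dots,r_{j,L},p_{j,L}$. Replace the term $-\nu\lambda_ju_{j-1}$ of (3.1) by
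$$\Lambda\Big\{\sum_{i=1}^Lr_{j,i}(p_{j,i}-p_{j,i-1})-\sigma\lambda_jp_{j,L}\Big\},\qquad\text{where }p_{j,0}=\sigma u_{j-1}. \tag{3.5}$$
Denote the resulting function by $G$.

**Lemma 3.3** *At every point, all singular values of $\nabla^2G$ lie in $[m_0/4,\,8\Lambda]$. Moreover, $x^*$ extends to a point $y^*$ with $\nabla G(y^*)=z_*e$.*

**Proof** Substitute $p_{j,i}=\sigma u_{j-1}+p'_{j,i}$ and $r_{j,i}=\sigma\lambda_j+r'_{j,i}$, with $p'_{j,0}=0$. Then
$$G=F(x)+\Lambda\sum_{j=2}^N\sum_{i=1}^Lr'_{j,i}(p'_{j,i}-p'_{j,i-1}).$$
The $L\times L$ difference matrix has norm at most 2, and its inverse has norm at most $L$. So the Hessian of the last term has singular values in $[\Lambda/L,2\Lambda]\subset[1,2\Lambda]$.

Since $\sigma^2L\le1$, the change of variables and its inverse both have norm at most 2. The first statement now follows from Lemma 3.1. For the second, take $x=x^*$ and $p'=r'=0$. □

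Now we establish the existence of a hard equation.

**Theorem 3.1** *There is an absolute constant $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ and $0<\epsilon\le1/\kappa$, there are a dimension $D\le\kappa^2\log(1/\epsilon)$, a map $g:R^D\to R^D$ satisfying Assumption A, and coordinate subspaces $\{0\}=V_0\subset V_1\subset\cdots$ such that*

*(i) $g(V_t)\subset V_{t+1}$ for every $t$;*

*(ii) $\|g(x)\|>\epsilon\|g(0)\|$ whenever $x\in V_t$ and $t\le\kappa^{65/64}\log(1/\epsilon)$.*

**Proof** Choose
$$\delta=\kappa^{-1/19},\qquad\Lambda=\frac{m_0\kappa}{80},\qquad J=\Big\lfloor\frac{\log(1/\epsilon)}{\log\kappa}\Big\rfloor\ge1,\qquad\theta=\frac{z_*}{\kappa u_N^*}.$$
Since $92/5<19$, the requirements on $\delta$ and $\Lambda$ hold when $\kappa_0$ is large. Lemma 3.2 gives $\theta\le C\delta^{11}$, so we may also assume that $\theta<m_0/8$.

Take $J$ copies $y^0,\dots,y^{J-1}$ of the variable of $G$, and define
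$$f_0=\sum_{i=0}^{J-1}\kappa^{-2i}G(\kappa^iy^i)-z_*\pi_1^0-\theta\sum_{i=1}^{J-1}u_N^{i-1}\pi_1^i, \tag{3.6}$$
where a superscript on $y$, $u$ or $\pi$ indicates the copy. The Hessian of the last sum has norm at most $\theta$. By Lemma 3.3, the singular values of $\nabla^2f_0$ lie in $[m_0/8,\,9\Lambda]$. Therefore $g=(8/m_0)\nabla f_0$ satisfies Assumption A.

Because $\pi_1^*=0$ and $\theta u_N^*=z_*/\kappa$, the point $y^i=\kappa^{-i}y^*$, $i=0,\dots,J-1$, is the zero of $g$. Lemma 2.4 (i) gives $\nabla G(0)=0$, and so $\|\nabla f_0(0)\|=z_*$.

(i) Divide the coordinates into blocks. Each stage is one block, and each variable $r_{j,i}$ or $p_{j,i}$ is one block. Within a copy, place $r_{j,1},p_{j,1},\dots,r_{j,L},p_{j,L}$ in this order between stage $j-1$ and stage $j$. List the copies consecutively, and let $V_t$ be the span of the first $t$ blocks.

The linear term of (3.6) belongs to the first block. Each bilinear term involves a single block or two consecutive blocks. Hence these terms have gradients in $V_{t+1}$ at every point of $V_t$.

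Consider the term involving $\phi$ at some stage. If that stage is among the first $t$ blocks, then so are all the variables of the term. Otherwise the stage is zero on $V_t$, and the gradient of the term vanishes there by Lemma 2.4 (i). This proves (i).

(ii) The number of blocks exceeds $2JL(N-1)$. Thus $u_N^{J-1}=0$ on $V_t$ whenever $t\le2JL(N-1)$. For $x\in V_t$, the inequality (2.3) then yields
$$\frac{\|g(x)\|}{\|g(0)\|}\ge\frac{m_0}8\cdot\frac{\kappa^{-(J-1)}u_N^*}{z_*}=\frac{m_0}{8\theta}\,\kappa^{-J}>\epsilon.$$
On the other hand,
$$2JL(N-1)\ge cJ\kappa\,\delta^{13/10-8/5}\ge c\,\kappa^{1+3/190}\,\frac{\log(1/\epsilon)}{\log\kappa}.$$
Since $3/190>1/64$, the right-hand side exceeds $\kappa^{65/64}\log(1/\epsilon)$ when $\kappa_0$ is large. This proves (ii).

Finally, $D\le JN(4+2L)\le\kappa^2\log(1/\epsilon)$ when $\kappa_0$ is large. □

**Corollary 3.1** *Let $\kappa\ge\kappa_0$ and $0<\epsilon\le1/\kappa$. Suppose that a method, deterministic or randomized, chooses each evaluation point and its output in the linear span of the values of $g$ obtained so far. On the equation of Theorem 3.1, it needs more than $\kappa^{65/64}\log(1/\epsilon)$ evaluations to produce a point with $\|g(x)\|\le\epsilon\|g(0)\|$.*

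**Proof** By (i) and induction, the first $t$ values lie in $V_t$. The conclusion follows from (ii). □

## 4 Extension

Corollary 3.1 restricts the points that a method may use. In this section, we remove that restriction for deterministic methods and also strengthen the oracle.

A *deterministic method with batch size $B$* works in rounds. In each round it chooses at most $B$ pairs $(x,p)\in R^n\times R^n$ as a function of the earlier answers. For each pair it receives
$$f(x),\qquad g(x),\qquad\nabla g(x)p. \tag{4.1}$$
After the last round it outputs a point $\hat x$. We take the origin as the starting point, which loses no generality. The case $B=1$ includes the methods of [5], [13], [14] and deterministic Newton-Krylov methods.

**Theorem 4.1** *Let $\kappa\ge\kappa_0$, $0<\epsilon\le1/\kappa$, $B\ge1$ and $n\ge3B\kappa^2\log(1/\epsilon)$. For every deterministic method on $R^n$ with batch size $B$ and at most $\kappa^{65/64}\log(1/\epsilon)$ rounds, there is a map $g$ satisfying Assumption A on which its output obeys*
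$$\|g(\hat x)\|>\epsilon\|g(0)\|.$$

**Proof** We may assume that the method takes exactly $T=\lfloor\kappa^{65/64}\log(1/\epsilon)\rfloor$ rounds. Let $g^0=\nabla f^0$ be the map on $R^D$ given by Theorem 3.1, and put $\psi=f^0-\frac12\|\cdot\|^2$. Then $\nabla\psi(V_{t-1})\subset V_t$. Differentiating this inclusion along $V_{t-1}$ gives
$$\nabla^2\psi(y)\,q\in V_t,\qquad\forall y,q\in V_{t-1}. \tag{4.2}$$

For an $n\times D$ matrix $U$ with orthonormal columns, define
$$f(x)=\tfrac12\|x\|^2+\psi(U^Tx).$$
Its Hessian is orthogonally similar to the direct sum of $\nabla g^0(U^Tx)$ and an identity matrix. So $g=\nabla f$ satisfies Assumption A.

Let $U_t$ denote the columns of $U$ that correspond to the $t$th block. We choose them while the method runs. After the method has selected its pairs in round $t$, choose $U_t$ orthogonal to $U_1,\dots,U_{t-1}$ and to all vectors $x$ and $p$ selected in rounds $1,\dots,t$. After it has produced $\hat x$, choose the remaining columns orthogonal to the earlier columns, to all selected vectors and to $\hat x$. These choices are possible because $n\ge D+2BT+1$.

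For a pair selected in round $t$, both $U^Tx$ and $U^Tp$ lie in $V_{t-1}$. By (4.2) and the inclusion preceding it, the three answers
$$\tfrac12\|x\|^2+\psi(U^Tx),\qquad x+U\nabla\psi(U^Tx),\qquad p+U\nabla^2\psi(U^Tx)U^Tp$$
depend on $U$ only through $U_1,\dots,U_t$. They can therefore be given in round $t$, and they agree with the final function $f$.

Finally, $U^T\hat x\in V_T$. Theorem 3.1 (ii) now gives
$$\|g(\hat x)\|\ge\|U^Tg(\hat x)\|=\|g^0(U^T\hat x)\|>\epsilon\|g^0(0)\|=\epsilon\|g(0)\|.$$
The proof is complete. □

We end with some remarks on the scope of these results. Theorem 4.1 does not conflict with the superlinear convergence proved in [5]. That result describes the limiting behavior on one fixed equation, whereas Theorem 4.1 concerns the worst case over equations chosen after the accuracy has been fixed.

Let $\gamma$ be the infimum of the exponents $\gamma'$ for which some deterministic method solves every equation satisfying Assumption A in $O(\kappa^{\gamma'}\log(1/\epsilon))$ evaluations, uniformly in the dimension. Theorem 4.1 and [13] give
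$$65/64\le\gamma\le2,$$
while the corresponding exponent for linear equations is 1.

We do not expect $65/64$ to be sharp. The chain (3.1) has about $\nu^{16/13}$ stages, and most of this gain is lost through the large bound in Lemma 2.4 (ii). The value of $\gamma$ remains open, as does the extension of Theorem 4.1 to arbitrary randomized methods.
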